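\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title[Dependence captured by the entropic violation ratio]{How Much Dependence Can the Entropic Violation Ratio Capture? Sharp Exponents and Limits for Models Benchmarking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The entropic violation ratio of Rioux et al.\ measures almost stochastic dominance between two models scored on $d$ metrics. It responds to dependence between the metrics and can still be estimated at the parametric rate. We determine how far the first property goes. Let $\lambda$ be the regularization, let $T\asymp d/\lambda$, and let $\Delta_k$ be the largest change in the ratio that is possible when all $k$-dimensional marginals are held fixed. For bounded scores, nondegenerate denominators and sufficiently many metrics, $\Delta_k$ is of constant order up to $k\approx T$, equals $(T/k)^{1+o(1)}$ between $T$ and $T^2$, and is exponentially small in $k/T^2$ afterwards. The main result is the lower bound, which embeds Boolean formulas of high approximate degree into entropic potentials. As a consequence, among all dimensions and regularizations for which the ratio can be uniformly estimated from $n$ samples, the highest order of dependence it registers at resolution $1/\log n$ is $(\log n)^{2+o(1)}$.
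\end{abstract}

\maketitle

\section{Introduction}

A language model is rarely judged by one number. Each of its responses is scored on several metrics, so that choosing between two models means comparing two distributions on $\mathbb R^d$. First order stochastic dominance (FSD) is a natural order for this purpose. Since it seldom holds exactly, one measures how badly it fails.

For one metric, \citet{delbarrio} do so with a violation ratio based on optimal transport (OT). \citet{nitsure} use such ratios for benchmarking, after aggregating the metrics into a single score. \citet{rioux} remove the aggregation step. Their ratio is a quotient of two entropic OT (EOT) costs with regularization $\lambda$. They prove a central limit theorem and bootstrap consistency, and they argue that the ratio improves on aggregation because it captures dependence between the metrics. The sampling theory of EOT is now well developed. It includes dimension-free rates \citep{rigollet,stromme}, limit theorems for bounded costs \citep{gonzalez}, and nearly sharp minimax rates in the sample size and $\lambda$ for fixed $d$ \citep{leung}. Other transport relaxations of multivariate FSD are studied by \citet{muller} and \citet{light}. To our knowledge, the amount of dependence that survives regularization has not been quantified.

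We ask the following question. Suppose that, for both models, the joint law of every $k$ metrics is known. By how much can the ratio still vary? Call the answer $\Delta_k$. As $\lambda\to\infty$ the optimal coupling becomes independent \citep{genevay} and only the univariate marginals matter. At $\lambda=0$, even marginals of dimension $d/11$ can be insufficient (Section~\ref{sec:setup}). We show that the intermediate range is governed by one number $T\asymp d/\lambda$. If $T\to\infty$, $d\ge T^2$ and $k=\lceil T^a\rceil$ with $a$ fixed, then
\begin{equation}\label{eq:phase}
\Delta_k\asymp 1\quad(0\le a\le1),\qquad
\Delta_k=T^{1-a+o(1)}\quad(1<a<2),\qquad
\Delta_k\le e^{-\Omega(T^{a-2})}\quad(a>2).
\end{equation}
The position of the second transition is unexpected. The Gibbs kernel is well approximated by its Taylor polynomial of degree $O(T)$ (see \citealp{aggarwal} for sharp bounds), which suggests that dependence of order much larger than $T$ is invisible. However, an entropic potential is the \emph{logarithm} of a mixture of such kernels, and taking the logarithm squares the degree that is needed.

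Our approach rests on the duality between matching marginals and polynomial approximation \citep{bogdanov}. In Section~\ref{sec:EOT} we prove dimension-free upper bounds for the EOT cost and then a lower bound with matching exponents. The one deep external input is the theorem of \citet{sherstov} on the approximate degree of formulas in disjunctive normal form (DNF). Section~\ref{sec:ratio} transfers the bounds to the ratio and shows that no choice of $\lambda$, and no estimator, avoids the resulting conflict between estimating the ratio and capturing dependence of high order.

\para{Notation}
We write $[d]=\{1,\dots,d\}$, and $\vee,\wedge$ for maximum and minimum. Scores lie in $[0,1]^d$. For probability measures on a product space, $\mu\sim_k\mu'$ means that their marginals agree on every set of at most $k$ coordinates. For $I\in[d]^k$ and $X\sim\mu$, the law of $(X_{I_1},\dots,X_{I_k})$ is $\mu_I$. Constants $C$ may change from line to line. They never depend on $d$, $k$, $\lambda$, the sample size or the measures.

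\section{Violation ratios and dependence between metrics}\label{sec:setup}

\subsection{The Entropic Violation Ratio}
Throughout, $h:[-1,1]\to[0,\infty)$ is continuous, is not affine, and satisfies $h(1)>h(-1)$. This covers the hinge and all the costs in Example~1 of \citet{rioux}. Put $\bar h(z)=h(z)+h(-z)$ and $c(x,y)=\sum_{i=1}^dh(y_i-x_i)$. The EOT cost and the violation ratio are
\[
\OT_{h,\lambda}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\lambda\mathsf D_{\mathsf{KL}}(\pi\|\mu\otimes\nu),
\qquad
\eps_{h,\lambda}(\mu,\nu)=\frac{\OT_{h,\lambda}(\mu,\nu)}{\OT_{\bar h,\lambda}(\mu,\nu)}\in[0,1],
\]
where $\Pi(\mu,\nu)$ is the set of couplings and $0/0=0$. A small ratio indicates that $\mu$ almost dominates $\nu$. We take $\lambda>0$ unless stated otherwise. Terms of $c$ that involve only $x$ or only $y$ do not affect the optimal coupling, so we measure the size of $h$ after removing them.

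\begin{definition}[Interaction Strength]
Let $g(s,t)=h(t-s)-h(t-\frac12)-h(\frac12-s)+h(0)$, and set
\[
\kappa=\max_{s,t\in[0,1]}|g(s,t)|,\qquad T=\frac{\kappa d}{\lambda},\qquad T_1=T\vee1.
\]
\end{definition}

We have $\kappa>0$, since $g\equiv0$ is Cauchy's equation for $h-h(0)$. For twice continuously differentiable $h$ we have $\kappa\le\|h''\|_\infty/4$. In particular, $\kappa\le\beta^2/16$ for the logistic cost $h(z)=\log(1+e^{\beta z})$. The analogue of $g$ for $\bar h$ is $g(s,t)+g(t,s)$, which is bounded by $2\kappa$.

\subsection{Dependence of Order Greater Than $k$}
As in the limit theorem of \citet{rioux}, the denominator must be kept away from zero. Fix $b$ with $0<b\le(\bar h(1)/11)\vee\min\bar h$, and call $(\mu,\nu)$ \emph{nondegenerate} if $\OT_{\bar h,\lambda}(\mu,\nu)\ge bd$. For the logistic cost we may take $b=\min\bar h=2\log2$, and then every pair is nondegenerate.

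\begin{definition}[Sensitivity to Dependence]
For $k\ge1$, let
\[
\Delta_k=\sup\left\{|\eps_{h,\lambda}(\mu,\nu)-\eps_{h,\lambda}(\mu',\nu')|:\ \mu\sim_k\mu',\ \nu\sim_k\nu'\right\},
\]
where both pairs are nondegenerate. The order of dependence registered at resolution $\delta>0$ is $k^\star(\delta)=\min\{k\ge1:\Delta_k\le\delta\}$.
\end{definition}

The sequence $\Delta_k$ is nonincreasing and vanishes for $k\ge d$. Without regularization it can remain large for $k$ proportional to $d$. This follows from the classical Gilbert--Varshamov argument, which we record for later use as well.

\begin{lemma}\label{lem:code}
For $m\ge1$ and $r=\lfloor m/10\rfloor$, there are a subspace $\mathcal C\subset\mathbb F_2^m$ and a coset $\mathcal C'$ of it such that $\mathrm{Unif}(\mathcal C)\sim_r\mathrm{Unif}(\mathcal C')$, and every word of $\mathcal C$ differs from every word of $\mathcal C'$ in more than $m/10$ positions.
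\end{lemma}

\begin{example}[A Violation Hidden from the Marginals]\label{ex:code}
Let $h$ vanish on $[-1,0]$. Take $d=11r$ and $m=10r$, identify $\mathbb F_2$ with $\{0,1\}$, and set
\[
\nu=\mathrm{Unif}(\mathcal C)\otimes\delta_0^{\otimes r},\qquad
\mu=\mathrm{Unif}(\mathcal C)\otimes\delta_1^{\otimes r},\qquad
\mu'=\mathrm{Unif}(\mathcal C')\otimes\delta_1^{\otimes r}.
\]
Then $\mu\sim_r\mu'$, both pairs are nondegenerate, and $\eps_{h,0}(\mu,\nu)=0$. The first $m$ coordinates have the same means under $\mu'$ and $\nu$. Under any coupling, the expected number of them with $y_i>x_i$ is therefore half the expected number with $y_i\ne x_i$. The minimum $W$ of the latter exceeds $r$, so $\eps_{h,0}(\mu',\nu)=\frac{W/2}{W+r}>\frac14$.
\end{example}

\section{Entropic OT with Matching Marginals}\label{sec:EOT}

We first recall the facts about EOT that we need; see \citet{nutz}. For a continuous cost on a compact space,
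\begin{equation}\label{eq:dual}
\OT_{h,\lambda}(\mu,\nu)=\max_{\varphi,\psi}\int\varphi\,d\mu+\int\psi\,d\nu-\lambda\int q\,d\mu\otimes\nu+\lambda,
\qquad q(x,y)=e^{\frac{\varphi(x)+\psi(y)-c(x,y)}\lambda}.
\end{equation}
There are bounded potentials $(\varphi,\psi)$ that solve the Schr\"odinger system
\begin{equation}\label{eq:schr}
\int q(x,y)\,d\nu(y)=1,\qquad\int q(x,y)\,d\mu(x)=1
\end{equation}
at all points. Any solution is optimal in \eqref{eq:dual}, and $q$ is then the density of the optimal coupling with respect to $\mu\otimes\nu$. Inserting such a solution into the dual problem for $(\mu',\nu)$ gives
\begin{equation}\label{eq:subgrad}
\OT_{h,\lambda}(\mu',\nu)\ge\OT_{h,\lambda}(\mu,\nu)+\int\varphi\,d(\mu'-\mu).
\end{equation}
The effect of matching marginals is thus controlled by how well $\varphi$ is approximated by sums of functions of $k$ variables.

\begin{theorem}[Upper bounds]\label{thm:upper}
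Let $k\ge1$, $\mu\sim_k\mu'$ and $\nu\sim_k\nu'$. Then,
\begin{enumerate}[leftmargin=*]
\item for $I$ uniform on $[d]^k$,
\[
0\le\OT_{h,\lambda}(\mu,\nu)-\frac dk\,\E\,\OT_{h,k\lambda/d}(\mu_I,\nu_I)\le\frac{\lambda T^2}{2k},
\]
and consequently $|\OT_{h,\lambda}(\mu,\nu)-\OT_{h,\lambda}(\mu',\nu')|\le\lambda T^2/(2k)$;
\item if $k\ge14T_1^2$, then $|\OT_{h,\lambda}(\mu,\nu)-\OT_{h,\lambda}(\mu',\nu')|\le36\lambda\exp(-k/(14T_1^2))$.
\end{enumerate}
Both statements also hold with $(\bar h,2T,2T_1)$ in place of $(h,T,T_1)$.
\end{theorem}

The first part is in the spirit of Maurey's empirical method \citep{pisier}. In contrast with dimension reduction for unregularized transport problems (e.g.\ \citealp{izzo}), the number of retained coordinates does not depend on the size of the supports. The second part requires a polynomial approximation of a log-partition function. The usual approach expands the logarithm in a zero-free region \citep{barvinok}. We instead divide the partition function by its subsampled estimate and expand around $1$. The proof is in Appendix~\ref{app:upper}.

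Since $\lambda T^2/k=\kappa d\cdot T/k$, the error per metric in part~1 is of order $T/k$. Our main result shows that this is essentially the truth until $k$ approaches one of the two ceilings $d$ and $T^2$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\theta\in(0,1]$ there is a constant $C_\theta$, depending only on $\theta$, with the following property. Let $k\ge1$ and $R=1\vee(k/T)$, and suppose that
\[
C_\theta R^\theta k\le d\wedge T^2 .
\]
Then there are $\mu\sim_k\mu'$ and $\nu$, under each of which every metric takes at most two values, such that
\[
\OT_{h,\lambda}(\mu',\nu)-\OT_{h,\lambda}(\mu,\nu)\ge\frac{\kappa d}{C_\theta R^{1+\theta}} .
\]
\end{theorem}

Here is the idea. On the discrete cube, every soft maximum of linear forms with $\pm1$ coefficients is an entropic potential. A DNF formula of bounded width is a threshold of the maximum of polynomially many linear forms, and some such formulas on $N$ variables cannot be approximated in degree much below $N$ \citep{sherstov}. If each variable were stored in its own metric, changing it would move a normalized linear form by only $1/N$. One would need $T\gtrsim N$, and nothing beyond order $T$ would be obtained. We therefore spread each variable over all the metrics by a randomized encoding, which raises its effect to $1/\sqrt N$. The key point is that the encoding does not make the formula easier for polynomials. This yields dependence of order nearly $N$ at $T\approx\sqrt N$. Composition with the code of Lemma~\ref{lem:code} then covers the whole range of $k$. Details are in Appendix~\ref{app:lower}, and background on approximate degree is in Appendix~\ref{app:degree}.

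\section{Sensitivity of the Entropic Violation Ratio and Estimation}\label{sec:ratio}

A change in the numerator of the ratio could be cancelled by a change in the denominator. Appending metrics with constant scores prevents this, so both theorems pass to the ratio. In this section constants may depend on $h$ and $b$.

\begin{theorem}[Sensitivity of the ratio]\label{thm:ratio}
Let $k\ge1$ and $R=1\vee(k/T)$. Then,
\begin{enumerate}[leftmargin=*]
\item $\displaystyle\Delta_k\le\frac{5\kappa}{2b}\,\frac Tk$ and $\displaystyle\Delta_k\le C\,\frac{T_1}{k}\exp\Big(-\frac{k}{120T_1^2}\Big)$;
\item for every $\theta\in(0,1]$ there is $C_\theta$ such that $\Delta_k\ge R^{-1-\theta}/C_\theta$ whenever $C_\theta R^\theta k\le d\wedge T^2$;
\item if $T\to\infty$ and $d\ge T^2$, then \eqref{eq:phase} holds, and $k^\star(T^{-s})=T^{\min\{1+s,2\}+o(1)}$ for every fixed $s>0$.
\end{enumerate}
\end{theorem}

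The proof is in Appendix~\ref{app:ratio}.

\subsection{Statistical Consequences}
One can capture more dependence by decreasing $\lambda$, but the ratio then becomes harder to estimate. Given $\delta_0>0$, call $(d,\lambda)$ \emph{$n$-estimable} if some estimator $\hat\eps$, based on independent samples of size $n$ from $\mu$ and $\nu$, satisfies
\[
\mathbb P\big(|\hat\eps-\eps_{h,\lambda}(\mu,\nu)|\le\delta_0\big)\ge\tfrac34\quad\text{for every nondegenerate }(\mu,\nu).
\]
This asks only for constant accuracy. We denote the empirical measures by $\hat\mu_n$ and $\hat\nu_n$.

\begin{theorem}[Estimability limits the order of dependence]\label{thm:stat}
There is $\delta_0>0$, depending only on $h$, such that the following hold for $n\ge2$.
\begin{enumerate}[leftmargin=*]
\item If $(d,\lambda)$ is $n$-estimable, then $d\wedge T\le C\log n$ and, for all $k\ge1$,
\[
\Delta_k\le\frac{C\log n}{k}\exp\Big(-\frac{k}{C\log^2n}\Big).
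\]
\item If $T\ge1$, then $\E|\eps_{h,\lambda}(\hat\mu_n,\hat\nu_n)-\eps_{h,\lambda}(\mu,\nu)|\le Ce^{4T}/\sqrt n$ for every nondegenerate pair.
\item For fixed $s>0$ and $n\to\infty$,
\[
\sup_{(d,\lambda)\ n\text{-estimable}}k^\star\big((\log n)^{-s}\big)=(\log n)^{\min\{1+s,2\}+o(1)} .
\]
\end{enumerate}
\end{theorem}

The two sampling arguments in Appendix~\ref{app:stat} are of a known kind. The bound on $d\wedge T$ uses measures with random supports (cf.\ \citealp{nilesweed}), and part~2 adapts the argument of \citet{rigollet} and \citet{stromme}. The new conclusions come from combining them with Theorem~\ref{thm:ratio}.

\begin{remark}[On Theorem~\ref{thm:stat}]
\textup{1)} For an $n$-estimable ratio, dependence of order above $C\log^3n$ changes the population value by at most $1/n$. This is below the $n^{-1/2}$ scale of the central limit theorem of \citet{rioux}. That theorem fixes $d$ and $\lambda$, so there is no contradiction.

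\textup{2)} The two pairs in Example~\ref{ex:code} have unregularized ratios $0$ and more than $1/4$. For every $n$-estimable choice of $\lambda$, their entropic ratios differ by at most $C(\log n)/d$.
\end{remark}

\subsection{Consequences for Models Benchmarking}\leavevmode

\para{Scoring each response on few metrics}
Suppose that each response can be scored on only $k$ metrics, possibly chosen adaptively, as in the model of \citet{bendavid}. For finitely supported measures, the probability of any record of scores depends only on the $k$-dimensional marginals. The two pairs constructed for Theorem~\ref{thm:ratio}(2) therefore produce identically distributed data. Under one of them, any estimator errs by at least $R^{-1-\theta}/(2C_\theta)$ with probability at least $1/2$, however many responses are scored. Conversely, replace the numerator and denominator by the averages in Theorem~\ref{thm:upper}(1). By \eqref{eq:ratio} below, this changes the ratio by at most $5\kappa T/(2bk)$. In the range of Theorem~\ref{thm:ratio}(2), choosing the metrics uniformly at random thus has optimal bias up to a factor $O(R^\theta)$.

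\para{A numerical evaluation}
The Mixinstruct experiment of \citet{rioux} uses $d=9$, $\lambda=0.1$ and the logistic cost with $\beta=0.2$. If the scores are scaled to $[0,1]$, then $\kappa\le0.0025$ and $T\le0.225$, and Theorem~\ref{thm:ratio}(1) gives $\Delta_1<0.0011$. Point masses already produce ratios from $0.43$ to $0.57$. On this scale, arbitrary changes to both copulas move the ratio by less than one percent of its range. Scores with a wider range give a larger $\kappa$ and a weaker bound.

\section{Conclusion}

We have determined the exponents that govern how strongly the entropic violation ratio depends on interactions among more than $k$ metrics. Regularization begins to damp these interactions at order $d/\lambda$ and suppresses them exponentially beyond order $(d/\lambda)^2$. Neither exponent can be improved. The results are worst-case statements for bounded scores. We have not removed the factor $R^\theta$ from the lower bound, and we have not identified the exact exponential rate beyond $k=T^2$.

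\appendix

\section{Proofs of main results}

\subsection{Proof of Lemma~\ref{lem:code}}
A Hamming ball of radius $r$ has $V\le2^{0.47m}$ points, because the binary entropy of $1/10$ is less than $0.47$. Let $\mathcal D$ be a maximal subspace containing no nonzero word of weight at most $r$. By maximality, every word is within distance $r$ of $\mathcal D$, so $|\mathcal D|\ge2^m/V$. Hence $\mathcal C=\mathcal D^\perp$ has at most $V$ elements. As $V^2<2^m$, some word $u^*$ has distance at least $r+1>m/10$ from $\mathcal C$. Put $\mathcal C'=u^*+\mathcal C$. The Fourier coefficients of the uniform measure on a coset of $\mathcal C$ vanish outside $\mathcal D$, so its marginals of dimension at most $r$ are uniform. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
With $u=-g/\kappa$, we have
\begin{equation}\label{eq:split}
c(x,y)=-\lambda H(x,y)+\sum_{i=1}^d\big(h(\tfrac12-x_i)+h(y_i-\tfrac12)-h(0)\big),\qquad H(x,y)=\frac Td\sum_{i=1}^du(x_i,y_i).
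\end{equation}
We use only that $u$ is continuous and $|u|\le1$. By rescaling $u$, we may therefore replace $T$ by any larger number, and the proof applies to $\bar h$ with $2T$. For $I$ uniform on $[d]^m$, let $H_I(x,y)=\frac Tm\sum_{l=1}^mu(x_{I_l},y_{I_l})$. Hoeffding's lemma gives, for all $x,y$ and $s\in\mathbb R$,
\begin{equation}\label{eq:hoeffding}
\E\,e^{s(H_I-H)(x,y)}\le e^{s^2T^2/(2m)} .
\end{equation}
Let $\mathcal J_k$ be the span of the bounded Borel functions of at most $k$ coordinates of $x$. Note that $\mathcal J_k\mathcal J_l\subset\mathcal J_{k+l}$.

\begin{lemma}\label{lem:approx}
Let $T\ge1$ and $k\ge14T^2$. For a probability measure $\rho$, put $Z(x)=\int e^{H(x,y)}d\rho(y)$. Then $\log Z$ is within $9e^{-k/(14T^2)}$ of an element of $\mathcal J_k$ in the supremum norm.
\end{lemma}

\begin{proof}
Let $r=\lfloor k/(14T^2)\rfloor\ge1$ and $m=\lceil6rT^2\rceil$. For $I$ uniform on $[d]^m$, set $Z_I=\int e^{H_I}d\rho$ and $W=\log(Z/Z_I)$. Then $\log Z=\E\log Z_I+\E W$, and $\E\log Z_I\in\mathcal J_m$.

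For fixed $x$ we have $e^{-W}=\int e^{H_I-H}d\rho_x$, where $d\rho_x=e^Hd\rho/Z$ is a probability measure. The maps $t\mapsto t^{\pm2r}$ are convex on $(0,\infty)$, so Jensen's inequality and \eqref{eq:hoeffding} give
\[
\E e^{\pm2rW}\le e^{2r^2T^2/m}\le e^{r/3}.
\]
Let $P(t)=\sum_{j=1}^{r-1}(-1)^{j-1}(t-1)^j/j$. Using $e^a-1\le e^{2a}/4$, we obtain
\[
|W-P(e^W)|=\Big|\int_0^{e^W-1}\frac{t^{r-1}}{1+t}\,dt\Big|\le|e^W-1|^{r-1}|W|\le(e^{|W|}-1)^r\le4^{-r}e^{2r|W|}.
\]
Hence $|\E W-\E P(Z/Z_I)|\le2(e^{1/3}/4)^r\le2e^{-r}$ at every $x$.

It remains to approximate $P(Z/Z_I)$. The coefficients of $P$ have absolute sum at most $2^r$. For $j<r$, the function $Z_I^{-j}$ lies in $\mathcal J_m$ and is at most $e^{rT}$. Moreover,
\[
Z(x)^j=\int\exp\Big(\sum_{l=1}^jH(x,y^l)\Big)\,d\rho^{\otimes j}(y^1,\dots,y^j),
\]
where the exponent lies in $\mathcal J_1$ and is bounded by $rT$. Keep the terms of degree less than $\ell=\lceil8rT\rceil$ in the exponential series and integrate. This gives an element of $\mathcal J_{\ell-1}$ that differs from $Z^j$ by at most
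\[
\sum_{l\ge\ell}\frac{(rT)^l}{l!}\le e^{-\ell}e^{erT}\le e^{-5rT}.
\]
Thus $\E P(Z/Z_I)$ is within $2^re^{-4rT}\le e^{-r}$ of an element of $\mathcal J_{m+\ell-1}$. Finally, $m+\ell-1<14rT^2+1\le k+1$, and the total error is at most $3e^{-r}\le9e^{-k/(14T^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For part~1, take $m=k$. Let $c_I$ be the cost \eqref{eq:split} with $H_I$ in place of $H$, and let $V_I$ be its EOT value at $(\mu,\nu)$ with regularization $\lambda$. A cost that involves only the coordinates in $I$ has the same EOT value at $(\mu,\nu)$ as at $(\mu_I,\nu_I)$, because a solution of \eqref{eq:schr} for the second pair is also one for the first. The univariate terms in \eqref{eq:split} have the same integral under every coupling, and subsampling them is unbiased. Therefore
\[
\E V_I=\frac dk\,\E\,\OT_{h,k\lambda/d}(\mu_I,\nu_I).
\]
Let $\pi$ be the optimal coupling for $c$. Using it for $c_I$ gives $\E V_I\le\OT_{h,\lambda}(\mu,\nu)$. Next, insert the optimal potentials for $c$ into the dual problem for $c_I$, and optimize over a constant added to $\varphi$. This gives
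\[
V_I\ge\OT_{h,\lambda}(\mu,\nu)-\lambda\log\int e^{H_I-H}d\pi .
\]
By Jensen's inequality and \eqref{eq:hoeffding}, $\E V_I\ge\OT_{h,\lambda}(\mu,\nu)-\lambda T^2/(2k)$. Since $\E V_I$ is the same for $(\mu,\nu)$ and $(\mu',\nu')$, part~1 follows.

For part~2, replace $T$ by $T_1$. By \eqref{eq:schr} and \eqref{eq:split}, $\varphi+\lambda\log Z\in\mathcal J_1$ for a suitable probability measure $\rho$. Lemma~\ref{lem:approx} and \eqref{eq:subgrad} give
\[
\OT_{h,\lambda}(\mu',\nu)\ge\OT_{h,\lambda}(\mu,\nu)-18\lambda e^{-k/(14T_1^2)} .
\]
The same holds with $\mu$ and $\mu'$ exchanged. Repeating the argument in the second variable completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The main step concerns maxima of linear forms on the cube. For a nonempty $\mathcal Y\subset\{\pm1\}^d$, let $\Phi_{\mathcal Y}(x)=\max_{y\in\mathcal Y}\langle x,y\rangle/d$.

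\begin{lemma}\label{lem:core}
For every $\theta\in(0,1)$ there are $N_0$ and $c_\theta>0$ with the following property. For all integers $N\ge N_0$, $k\ge1$ and $d\ge(k+N)N^\theta$, there are probability measures $\mu\sim_k\mu'$ on $\{\pm1\}^d$ and a nonempty set $\mathcal Y\subset\{\pm1\}^d$ such that
\[
\log|\mathcal Y|\le\Big(1+\frac kN\Big)N^\theta,\qquad\int\Phi_{\mathcal Y}\,d(\mu-\mu')\ge\frac{c_\theta}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Throughout, $N$ is large in terms of $\theta$ only. Lemma~\ref{lem:dnf} in Appendix~\ref{app:degree} provides a DNF formula $F$ on $N$ variables, of width at most $w=w(\theta)$, and measures $P_0\sim_DP_1$ with $D=\lceil N^{1-\theta/2}\rceil$ and $P_0(F=1)+P_1(F=0)\le2/N$. Set
\[
m=\lceil kN^{3\theta/4-1}\rceil,\qquad L=\lceil N\log^2N\rceil,\qquad d_0=mwL,\qquad K=(\lfloor m/10\rfloor+1)(D+1).
\]
Then
\begin{equation}\label{eq:param}
K\ge\frac{mD}{10}\ge\frac{kN^{\theta/4}}{10},\qquad d_0\le(k+N)N^\theta,\qquad mw\log(8N)\le\Big(1+\frac kN\Big)N^\theta .
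\end{equation}
We first work in dimension $d_0$.

\smallskip\noindent\emph{Step 1: composition with a code.}
This is a form of dual block composition (see \citealp{bun}). Take two copies of $F$, called $0$ and $1$, and index their $4N$ literals by $[4N]$. An input to both copies is recorded by the vector $z\in\{0,1\}^{4N}$ of values of the literals. This vector has exactly $2N$ ones. For $u\in\{0,1\}$, let $G_u$ be the law of $z$ when copy $u$ has an input drawn from $P_1$ and the other copy has an independent input drawn from $P_0$. Then $G_0\sim_DG_1$.

Repeating literals if necessary, list the terms of copy $v$ as a set $\mathcal T_v\subset[4N]^w$, and put
\[
F_v(z)=\max_{(j_1,\dots,j_w)\in\mathcal T_v}\frac1w\sum_{l=1}^wz_{j_l}.
\]
Thus $F_v=1$ if copy $v$ is satisfied, and $0\le F_v\le1-1/w$ otherwise.

Take $\mathcal C,\mathcal C'\subset\mathbb F_2^m$ from Lemma~\ref{lem:code}. Let $Q$ and $Q'$ be the averages of $G_{u_1}\otimes\dots\otimes G_{u_m}$ over $u\in\mathcal C$ and over $u\in\mathcal C'$. These are laws of a vector $z=(z^1,\dots,z^m)$ with $m$ blocks. A set of fewer than $K$ coordinates meets at most $\lfloor m/10\rfloor$ blocks in more than $D$ coordinates. The marginal of $\bigotimes_pG_{u_p}$ on this set depends only on the bits $u_p$ of those blocks. Hence
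\begin{equation}\label{eq:Qmatch}
Q\sim_{K-1}Q'.
\end{equation}
Let $\Psi(z)=\max_{v\in\mathcal C}\frac1m\sum_{p=1}^mF_{v_p}(z^p)$. Choosing $v=u$ shows that $\E_Q\Psi\ge1-2/N$. If instead $u\in\mathcal C'$, then every $v\in\mathcal C$ differs from $u$ in more than $m/10$ positions, so
\[
\Psi(z)\le1-\frac1{10w}+\frac1{mw}\#\{p:F_{1-u_p}(z^p)=1\}.
\]
The last term has expectation at most $2/N$. For $N\ge80w$ we conclude that
\begin{equation}\label{eq:Psigap}
\E_Q\Psi-\E_{Q'}\Psi\ge\frac1{20w}.
\end{equation}

\smallskip\noindent\emph{Step 2: encoding.}
Let $\alpha=N^{-1/2}$. Let $A=(A_{li,j})$ be a sign matrix with rows indexed by $(l,i)\in[w]\times[L]$ and columns by $j\in[4N]$. Given $z$, draw independent uniform signs $\sigma^p_j$. Then draw conditionally independent signs $x_{pli}$, for $(p,l,i)\in[m]\times[w]\times[L]$, with
\begin{equation}\label{eq:encode}
\E[x_{pli}\mid z,\sigma]=\sin\Big(\alpha\sum_{j=1}^{4N}A_{li,j}\,\sigma^p_jz^p_j\Big).
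\end{equation}
Let $\mu_0$ and $\mu_0'$ be the laws of $x\in\{\pm1\}^{d_0}$ when $z\sim Q$ and $z\sim Q'$.

We decode by correlation, as in one-bit compressed sensing \citep{plan}. Suppose for the moment that $A$ has independent uniform entries. Given $z$ and $\sigma$, and for fixed $p,l,j$, the variables $A_{li,j}x_{pli}$ with $i\in[L]$ are independent signs. Write the sine as the imaginary part of an exponential and recall that $z^p$ has $2N$ ones. Their common mean is then seen to be
\[
\sin(\alpha\sigma^p_jz^p_j)\prod_{j'\ne j}\cos(\alpha z^p_{j'})=\omega\,\sigma^p_jz^p_j,\qquad\omega=\sin\alpha\,(\cos\alpha)^{2N-1}.
\]
As $\omega\sqrt N\to1/e$, we have $\omega\ge1/(3\sqrt N)$. Define the decoding error
\[
\mathcal E=\frac1m\sum_{p=1}^m\max_{l,j}\Big|\frac1L\sum_{i=1}^LA_{li,j}x_{pli}-\omega\sigma^p_jz^p_j\Big| .
\]
The sub-Gaussian maximal inequality gives $\E[\mathcal E\mid z,\sigma]\le\sqrt{2\log(8wN)/L}=o(\omega)$, uniformly in $m$. Also, $wL\ge4N$, so the operator norm satisfies $\|A\|\le C_0\sqrt{wL}$ with probability at least $1/2$, for an absolute constant $C_0$ \citep[Theorem~4.4.5]{vershynin}. By Markov's inequality we can therefore fix a matrix $A$ for which
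\begin{equation}\label{eq:A}
\|A\|\le C_0\sqrt{wL},\qquad\E_Q\mathcal E+\E_{Q'}\mathcal E\le\frac{\omega}{40w},
\end{equation}
where the expectations are over $z$, $\sigma$ and $x$.

Let $\mathcal Y$ consist of all vectors $y_{pli}=s_{pl}A_{li,j_{pl}}$ obtained by choosing $v\in\mathcal C$, a term $(j_{p1},\dots,j_{pw})\in\mathcal T_{v_p}$ for each $p$, and signs $s_{pl}$. Then $|\mathcal Y|\le(8N)^{mw}$, and \eqref{eq:param} gives the required bound on $\log|\mathcal Y|$. For each such choice,
\[
\Big|\frac{\langle x,y\rangle}{d_0}-\frac{\omega}{mw}\sum_{p,l}s_{pl}\,\sigma^p_{j_{pl}}z^p_{j_{pl}}\Big|\le\mathcal E .
\]
Maximizing over all choices yields $|\Phi_{\mathcal Y}(x)-\omega\Psi(z)|\le\mathcal E$. By \eqref{eq:Psigap} and \eqref{eq:A},
\begin{equation}\label{eq:gap0}
\int\Phi_{\mathcal Y}\,d(\mu_0-\mu_0')\ge\frac{\omega}{40w}.
\end{equation}

\smallskip\noindent\emph{Step 3: the marginals almost match.}
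Let $\mathbf A$ be the block diagonal matrix formed from $m$ copies of $A$. In this step, index its rows by $i\in[d_0]$ and its columns by $j\in[4Nm]$. Fix $S\subset[d_0]$ with $1\le|S|\le k$, and write $\chi_S(x)=\prod_{i\in S}x_i$. Expand each sine in \eqref{eq:encode} into two exponentials and average over $\sigma$. Since $z_j\in\{0,1\}$, this gives
\[
\E[\chi_S(x)\mid z]=\sum_{\tau\in\{\pm1\}^S}\frac{\prod_{i\in S}\tau_i}{(2\sqrt{-1})^{|S|}}\prod_j\big(1-\gamma_j(\tau)z_j\big),\qquad\gamma_j(\tau)=1-\cos\big(\alpha(\mathbf A^\top\tau)_j\big),
\]
where $\tau$ is extended by zero outside $S$. The numbers $\gamma_j(\tau)$ are nonnegative, and by \eqref{eq:A},
\[
\sum_j\gamma_j(\tau)\le\frac{\alpha^2}2\|\mathbf A^\top\tau\|_2^2\le B\coloneqq C_0^2wk\log^2N .
\]
Expand the product over $j$ into monomials in $z$. The coefficients of degree $l$ have absolute sum at most $B^l/l!$. By \eqref{eq:Qmatch}, monomials of degree below $K$ have equal means under $Q$ and $Q'$. The means of any other monomial differ by at most $1$. As the weights in the sum over $\tau$ have absolute sum $1$, the number $e_S=\int\chi_S\,d(\mu_0-\mu_0')$ satisfies
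\[
|e_S|\le\sum_{l\ge K}\frac{B^l}{l!}\le e^{eB-K}.
\]
There are at most $N^k(1+1/N)^{d_0}\le\exp(k\log N+d_0/N)$ sets of size at most $k$. Furthermore, $eB+k\log N+d_0/N=O(w(k+m)\log^2N)$, which is at most $K/2$ by \eqref{eq:param}. Consequently,
\begin{equation}\label{eq:fourier}
\sum_{1\le|S|\le k}|e_S|\le e^{-K/2}\le e^{-D/2}.
\end{equation}

\smallskip\noindent\emph{Step 4: exact matching.}
We remove the remaining Fourier coefficients, in the spirit of \citet{alon}. The signed measure $\xi(x)=2^{-d_0}\sum_{1\le|S|\le k}e_S\chi_S(x)$ has total mass zero, and $\|\xi\|_1\le e^{-D/2}$ by \eqref{eq:fourier}. Let $\xi_\pm$ be its positive and negative parts, and let $t$ be their common mass. Define the probability measures
\[
\mu=\frac{\mu_0+\xi_-}{1+t},\qquad\mu'=\frac{\mu_0'+\xi_+}{1+t}.
\]
Their difference $(\mu_0-\mu_0'-\xi)/(1+t)$ annihilates every $\chi_S$ with $|S|\le k$, so $\mu\sim_k\mu'$. Since $|\Phi_{\mathcal Y}|\le1$, \eqref{eq:gap0} gives
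\[
\int\Phi_{\mathcal Y}\,d(\mu-\mu')\ge\frac{\omega/(40w)-e^{-D/2}}{1+t}\ge\frac1{240w\sqrt N}.
\]

To pass to dimension $d\ge d_0$, repeat each coordinate of $x$ and $y$ exactly $\lfloor d/d_0\rfloor$ times, and set the remaining coordinates of both to $1$. This preserves $\sim_k$ and $|\mathcal Y|$. It multiplies the gap by $\lfloor d/d_0\rfloor d_0/d\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $(s^*,t^*)$ with $|g(s^*,t^*)|=\kappa$. Restrict the coordinates of $x$ to $\{\frac12,s^*\}$ and those of $y$ to $\{\frac12,t^*\}$. The function $g$ vanishes when either argument is $\frac12$. We can therefore label each of these two sets by $\pm1$ so that, in terms of the labels,
\begin{equation}\label{eq:bilinear}
c(x,y)=-\frac\kappa4\langle x,y\rangle+(\text{an affine function of }x)+(\text{an affine function of }y).
\end{equation}
The affine terms cancel from the difference we want to bound, because $k\ge1$. We discard them.

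Let $\mu\sim_k\mu'$ and $\mathcal Y$ be arbitrary, and let $\rho=\mathrm{Unif}(\mathcal Y)$. Define
\[
f(x)=\log\int e^{T\langle x,y\rangle/(4d)}d\rho(y),\qquad
\nu(y)=\rho(y)\int e^{T\langle x,y\rangle/(4d)-f(x)}d\mu(x).
\]
Then $\nu$ is a probability measure with support $\mathcal Y$. The functions $\varphi=-\lambda f$ and $\psi=\lambda\log(\rho/\nu)$ solve \eqref{eq:schr} on $\{\pm1\}^d\times\mathcal Y$. Also, $\frac T4\Phi_{\mathcal Y}-\log|\mathcal Y|\le f\le\frac T4\Phi_{\mathcal Y}$. Hence \eqref{eq:subgrad} gives
\begin{equation}\label{eq:reduction}
\OT_{h,\lambda}(\mu',\nu)-\OT_{h,\lambda}(\mu,\nu)\ge\lambda\Big(\frac T4\int\Phi_{\mathcal Y}\,d(\mu-\mu')-\log|\mathcal Y|\Big).
\end{equation}

We apply Lemma~\ref{lem:core} with exponent $\vartheta=\theta/8$ and $N=\lceil MR^{2+\theta}\rceil\le2MR^{2+\theta}$, where $M\ge N_0\vee1$ will be chosen below. Considering the cases $R=1$ and $R=k/T$ separately, the hypothesis $C_\theta R^\theta k\le T^2$ with $C_\theta\ge1$ gives
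\[
T\ge\sqrt{C_\theta}\,R^{1+\theta},\qquad R^{2+\theta}\le k\le RT .
\]
In particular, $N\le2Mk$ and $(k+N)N^\vartheta\le6M^2R^\theta k$. The lemma therefore applies if $C_\theta\ge6M^2$. Next, $(2+\theta)(\frac12+\vartheta)\le1+\theta$ and $(2+\theta)(\frac12-\vartheta)\ge1$, so
\[
\sqrt N\log|\mathcal Y|\le N^{\frac12+\vartheta}+kN^{\vartheta-\frac12}\le2MR^{1+\theta}+\frac{k}{M^{3/8}R}\le\Big(\frac{2M}{\sqrt{C_\theta}}+M^{-3/8}\Big)T .
\]
Choose first $M$ and then $C_\theta$ so large that the right side is at most $c_\vartheta T/8$. The right side of \eqref{eq:reduction} is then at least
\[
\frac{c_\vartheta\lambda T}{8\sqrt N}\ge\frac{c_\vartheta\,\kappa d}{8\sqrt{2M}\,R^{1+\theta}} .
\]
Increasing $C_\theta$ if necessary finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}
If $0\le u\le v$, $v>0$ and $0\le u'\le v'$, then
\begin{equation}\label{eq:ratio}
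\Big|\frac uv-\frac{u'}{v'}\Big|\le\frac{|u-u'|+|v-v'|}{v}.
\end{equation}
For the converse direction, we append $p$ constant coordinates to a pair of measures, either all equal to $(x_i,y_i)=(0,1)$ or all equal to $(1,0)$. This adds $ph(1)$ or $ph(-1)$ to the numerator and $p\bar h(1)$ to the denominator. If $p\ge d/2$, where $d$ is the total dimension, the resulting pair is nondegenerate.

\begin{lemma}\label{lem:pad}
Let $d/2\le p\le d$ and $u,v,u',v'\in[0,2\|h\|_\infty d]$, and put
\[
e_\pm=\frac{u+ph(\pm1)}{v+p\bar h(1)}-\frac{u'+ph(\pm1)}{v'+p\bar h(1)}.
\]
Then $|e_+|\vee|e_-|\ge|u-u'|/(Cd)$, where $C$ depends only on $h$.
\end{lemma}

\begin{proof}
Let $V$ and $V'$ be the two denominators. Then $e_+-e_-=p(h(1)-h(-1))(1/V-1/V')$, and so
\[
\frac{u-u'}V=e_--\frac{u'+ph(-1)}{p(h(1)-h(-1))}\,(e_+-e_-).
\]
The last fraction is bounded in terms of $h$, and $V\le4\|h\|_\infty d$.
\end{proof}

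\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Theorem~\ref{thm:upper}(1) and \eqref{eq:ratio} give $\Delta_k\le(1+4)\lambda T^2/(2kbd)$, which is the first bound in part~1. It implies the second bound when $k\le56T_1^2$. For larger $k$, Theorem~\ref{thm:upper}(2) gives $\Delta_k\le\frac{72\kappa}{bT}e^{-k/(56T_1^2)}$. The geometric mean of these two estimates is $Ck^{-1/2}e^{-k/(112T_1^2)}$. This implies the second bound, since $\sqrt t\,e^{-t/112}\le Ce^{-t/120}$ for $t=k/T_1^2$.

For part~2, apply Theorem~\ref{thm:lower} in dimension $d'=\lfloor d/2\rfloor\ge d/3$ with the same $\lambda$. The quantities $d$, $T$ and $R$ change by factors of at most $3$, so its hypothesis holds after enlarging $C_\theta$. We obtain $\mu\sim_k\mu'$ and $\nu$ whose numerators differ by at least $\kappa dR^{-1-\theta}/C_\theta$. The independent coupling shows that all four EOT costs are at most $2\|h\|_\infty d$. Now append $p=d-d'$ coordinates and use Lemma~\ref{lem:pad}.

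For part~3, let $k=\lceil T^a\rceil$. If $a\le1$, then $R\le2$, and part~2 gives $\Delta_k\asymp1$. If $1<a<2$, then part~2 applies for large $T$ whenever $a+\theta(a-1)<2$. Since $\theta$ may be arbitrarily small, parts~1 and~2 give $\Delta_k=T^{1-a+o(1)}$. The case $a>2$ follows from part~1. This proves \eqref{eq:phase}. Part~1 also gives $k^\star(T^{-s})\le C_s(T^{1+s}\wedge T^2\log T)$. For $1<a<\min\{1+s,2\}$ and large $T$, \eqref{eq:phase} gives $\Delta_k>T^{-s}$, so $k^\star(T^{-s})>T^a$ by monotonicity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}
\emph{Part 1.} Suppose that $d\wedge T\ge C_1\log n$, where $C_1$ is large. Let $d'=\lfloor d/2\rfloor$ and use the labels from \eqref{eq:bilinear}. In one coordinate, the cost for $h$ is a function on $\{\pm1\}^2$. Let $\gamma_0$ be its constant coefficient and $\gamma$ its coefficient of $x_iy_i$. Define $\bar\gamma_0$ and $\bar\gamma$ in the same way for $\bar h$. Then $|\gamma|=\kappa/4$, and nonnegativity of the costs gives $|\gamma|\le\gamma_0$ and $|\bar\gamma|\le\bar\gamma_0$.

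Let $M=20n^2$, and draw $x^1,\dots,x^M,\tilde x^1,\dots,\tilde x^M$ independently and uniformly from $\{\pm1\}^{d'}$. Put $U=\frac1{2M}\sum_j(\delta_{x^j}+\delta_{-x^j})$, and define $\tilde U$ from the second list in the same way. Both measures are symmetric, so linear terms of the cost integrate to zero. The couplings $y=x$ and $y=-x$ of $U$ with itself have relative entropy at most $\log(2M)$. Together with $|\langle x,y\rangle|\le d'$, this gives
\[
0\le\OT_{h,\lambda}(U,U)-(\gamma_0-|\gamma|)d'\le\lambda\log(2M).
\]
By Hoeffding's inequality, $\max_{j,l}|\langle x^j,\tilde x^l\rangle|\le\sqrt{8d'\log M}$ with probability at least $1-2/M^2\ge0.99$. On this event,
\[
|\OT_{h,\lambda}(U,\tilde U)-\gamma_0d'|\le|\gamma|\sqrt{8d'\log M}.
\]
The same estimates hold for $\bar h$ with $\bar\gamma_0$ and $\bar\gamma$.

Apply Lemma~\ref{lem:pad} with $p=d-d'$ to
\[
(u,v)=d'(\gamma_0,\bar\gamma_0),\qquad(u',v')=d'(\gamma_0-|\gamma|,\bar\gamma_0-|\bar\gamma|).
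\]
As $|u-u'|\ge\kappa d/12$, one of the two paddings gives deterministic target ratios that differ by at least a positive constant depending only on $h$. Call this constant $5\delta_0$, and apply that padding to $(U,\tilde U)$ and $(U,U)$. After division by $d$, the errors above are $O((\log n)/T+\sqrt{(\log n)/d})$. The padded denominators are at least $\bar h(1)d/2$. For large $C_1$, each true ratio is therefore within $\delta_0$ of its target, always for $(U,U)$ and on the above event for $(U,\tilde U)$.

If $(d,\lambda)$ were $n$-estimable, choosing the target nearer to $\hat\eps$ would distinguish the two random models with error probabilities summing to at most $0.51$. But each observation is generated by choosing a uniform index in $[M]$ and a sign. Given that the $2n$ indices are distinct, the observed labels are independent and uniform on the cube in both models. The laws of the data thus have total variation distance at most $\binom{2n}2/M\le0.1$, and the error probabilities sum to at least $0.9$. This contradiction proves that $d\wedge T\le C_1\log n$.

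If $T\le C_1\log n$, the bound on $\Delta_k$ follows from Theorem~\ref{thm:ratio}(1). If $d\le C_1\log n$, it follows from $\Delta_k\le1$ for $k<d$ and $\Delta_k=0$ for $k\ge d$.

\smallskip\noindent\emph{Part 2.} Let $(\varphi,\psi)$ solve \eqref{eq:schr} for $(\mu,\nu)$, with density $q$. By \eqref{eq:split}, $q(x,y)q(x',y')\le e^{4T}q(x,y')q(x',y)$. Integrating over $(x',y')$ gives $q\le e^{4T}$, so $\int q^2d\mu\otimes\nu\le e^{4T}$. For the samples $(X_i)$ and $(Y_j)$, put
\[
S=\frac1n\sum_{i}\Big|1-\frac1n\sum_jq(X_i,Y_j)\Big|+\frac1n\sum_j\Big|1-\frac1n\sum_iq(X_i,Y_j)\Big| .
\]
By \eqref{eq:schr} and the Cauchy--Schwarz inequality, $\E S\le2e^{2T}/\sqrt n$.

Potentials that solve \eqref{eq:schr} have oscillation at most $\|c\|_\infty\le\|h\|_\infty d$. Normalizing the two members of each pair to have equal integrals, we may assume that the population and empirical potentials are bounded by $2\|h\|_\infty d$. Let $\hat V$ be the empirical dual objective in \eqref{eq:dual} evaluated at $(\varphi,\psi)$. This objective is concave, and its gradient at $(\varphi,\psi)$ has $\ell^1$ norm $S$. Therefore
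\[
0\le\OT_{h,\lambda}(\hat\mu_n,\hat\nu_n)-\hat V\le4\|h\|_\infty d\,S .
\]
The definition of $\hat V$ also gives $\E|\hat V-\OT_{h,\lambda}(\mu,\nu)|\le4\|h\|_\infty d/\sqrt n+\lambda\E S$. Since $\lambda\le\kappa d$, the numerator is estimated with expected error at most $Cde^{2T}/\sqrt n$. The same argument with $2T$ applies to the denominator, and \eqref{eq:ratio} proves the claim.

\smallskip\noindent\emph{Part 3.} By part~1, the supremum is at most $C_s\big((\log n)^{1+s}\wedge\log^2n\log\log n\big)$ for large $n$. For the reverse inequality, take $T=\frac1{16}\log n$, $d=\lceil T^2\rceil$ and $\lambda=\kappa d/T$. By part~2 and Markov's inequality, $(d,\lambda)$ is $n$-estimable for large $n$. Theorem~\ref{thm:ratio}(3) then gives
\[
k^\star\big((\log n)^{-s}\big)\ge k^\star(T^{-s})=(\log n)^{\min\{1+s,2\}+o(1)},
\]
which completes the proof. \qed

\section{Approximate Degree and Matching Marginals}\label{app:degree}

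A \emph{literal} is a Boolean variable or its negation, and a \emph{term} is a conjunction of literals. A DNF formula of width $w$ is a disjunction of terms with at most $w$ literals each. For $F:\{0,1\}^N\to\{0,1\}$, the approximate degree $\deg_\epsilon(F)$ is the least degree of a real polynomial that is within $\epsilon$ of $F$ at every point. We use the following result.

\begin{lemma}[Theorem 1.2 in \citealp{sherstov}]\label{lem:sherstov}
Fix $\delta>0$ and $C\ge1$. For each $N\ge1$ there is a function $F:\{0,1\}^N\to\{0,1\}$, computable by a DNF formula of size $N^{O(1)}$ and width $O(1)$, with $\deg_{1/2-1/N^C}(F)=\Omega(N^{1-\delta})$. The implied constants depend only on $\delta$ and $C$.
\end{lemma}

Linear programming duality turns this into a pair of distributions, as in \citet{bogdanov}.

\begin{lemma}\label{lem:dnf}
For every $\delta\in(0,1)$ there is $w$ such that the following holds for all large $N$, with $D=\lceil N^{1-\delta}\rceil$. There are a nonconstant DNF formula $F$ of width at most $w$ and probability measures $P_0\sim_DP_1$ on $\{0,1\}^N$ with $P_0(F=1)+P_1(F=0)\le2/N$.
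\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sherstov} with $\delta/2$ and $C=1$. For large $N$, the uniform distance from $F$ to the polynomials of degree at most $D$ exceeds $\frac12-\frac1N$. By duality between $\ell^\infty$ and $\ell^1$, there is a signed measure $\phi$ with $\|\phi\|_1=1$ that annihilates these polynomials and satisfies $\int F\,d\phi>\frac12-\frac1N$. Since $\phi$ annihilates constants, $P_1=2\phi_+$ and $P_0=2\phi_-$ are probability measures. Every function of $D$ Boolean variables is a polynomial of degree at most $D$, so $P_0\sim_DP_1$. Finally, $P_1(F=1)-P_0(F=1)>1-2/N$.
\end{proof}

\end{document}
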